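# Optimal Rates for Noise-Robust Elicitation of Distortion Riskmetrics, with and without a Correct Candidate Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu and Wei (2026) proved that an adaptive Bayesian inverse reinforcement learning (IRL) method identifies an agent's distortion riskmetric from noisy binary choices at an exponential rate, provided that the riskmetric is one of $L$ given candidates. We sharpen this theorem and then remove the proviso. For their own algorithm with exploration rate $\epsilon\le 1/2$, we increase the exponent by the factor $L/(2\epsilon)$ and show that the new exponent is best possible. For an agent with an arbitrary distortion riskmetric, we seek a candidate whose decision regret is at most $C$ times that of the best candidate. At fixed noise and confidence levels, the minimax number of questions is $\Theta(L/C^2+\log L)$, uniformly over $C\ge C_0>3$, and it is infinite for $C<3$. For every $C>3$, the failure probability can be made to decay exponentially, with an exponent that depends on neither $L$ nor $C$. The lower bounds hold already for coherent risk measures.

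## 1. Introduction

A risk-sensitive policy serves an agent only if it optimizes an objective close to the agent's own. Distortion riskmetrics (Wang, Wang and Wei 2020) form a large family of such objectives, including quantiles, Expected Shortfall and measures of variability. Since agents can seldom state their objectives, these are inferred from choices; see Cheng, Coache and Jaimungal (2023), Chen and Liu (2026), and Zhang, Delage and Xu (2026).

Liu, Liu and Wei (2026), henceforth LLW, consider an agent who picks the better of two losses with probability at least $\bar P=(1+\gamma)/2$. Their Theorem 2 assumes that the agent's distortion function is one of $L$ candidates. It states that after $m$ questions, with probability at least $1-\delta$, the posterior mass of the wrong candidates is at most
$$
(L-1)\exp\Big(-\frac{2\epsilon\kappa\gamma\, m}{L(L-1)}+2\kappa\sqrt{2ma_m}\Big),\qquad a_m=\log\frac{(L-1)\pi^2m^2}{6\delta}, \tag{1}
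$$
where $\kappa$ is the learning rate and $\epsilon$ the exploration rate. This bound is informative only after order $L^4/(\epsilon\gamma)^2$ questions. It does not cover an agent outside the candidate class, a case that LLW examine numerically.

Two other lines of work are close to this problem. The first is noisy search (Burnashev and Zigangirov 1974, Nowak 2011, Gretta and Price 2023). With suitable questions it locates a target among $L$ hypotheses in $O(\gamma^{-2}\log(L/\delta))$ steps, and we claim no novelty for that order when the class is correct. These results do not compare the regret of the selected candidate with that of the best one when the class is wrong.

The second is hypothesis selection for probability distributions. There the factor 3 is attainable (Yatracos 1985) and optimal (Bousquet, Kane and Moran 2019). Mahalanabis and Štefankovič (2008) attain it with $L-1$ exact comparisons. Pour, Ashtiani and Asoodeh (2024) attain the factor 9, plus an additive error, from $O(L)$ privatized samples. Zou (2026) and Aamand et al. (2026) give nearly linear running times. These methods estimate numerical probabilities, whereas a choice reveals only a noisy sign and is unchanged when the riskmetric is rescaled. To our knowledge, the factor attainable from fewer than $L$ sign questions has not been determined, even without noise.

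This paper makes three contributions. (i) For the LLW algorithm with $\epsilon\le1/2$, we replace $2\epsilon/(L(L-1))$ in (1) by the sharp constant $1/(L-1)$ and remove the factor $\sqrt{\log m}$ (Theorem 1). (ii) With no restriction on the agent's distortion function, we find a candidate with at most $C$ times the optimal regret from
$$
O\Big(\frac1{\gamma^2}\Big(\frac{L}{C^2}\log\frac2\delta+\log\frac L\delta\Big)\Big)
$$
questions, for $C\ge C_0>3$. We also obtain failure probability $O(\exp(-c\gamma^2m))$ with an absolute constant $c$ (Theorem 2). There is no additive error, so the agent is identified exactly whenever the class is correct. (iii) We prove that the dependence on $L$ and $C$, and the threshold 3, are optimal among all adaptive algorithms (Theorem 3).

Section 2 fixes the model. Section 3 analyzes the LLW algorithm, Section 4 treats misspecified classes, Section 5 proves the lower bounds, and Section 6 lists what remains open.

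## 2. Notation and Preliminaries

Let $\mathcal H$ be the space of functions $h:[0,1]\to\mathbb R$ of bounded variation with $h(0)=0$. For a bounded loss $X$ on an atomless probability space,
$$
\rho_h(X)=\int_{-\infty}^0\big(h(\mathbb P(X\ge x))-h(1)\big)\,dx+\int_0^\infty h(\mathbb P(X\ge x))\,dx .
$$
We use the norm $\|h\|=\sup h-\inf h$, which satisfies $\|h\|_\infty\le\|h\|\le2\|h\|_\infty$.

We identify a question $(X,Y)$ with the linear functional $\mu(h)=\rho_h(X)-\rho_h(Y)$. If $U$ is uniform on $[0,1]$ and $(p_j)$ is a finite probability vector, then $X=\sum_jp_j\mathbf 1_{\{U\le t_j\}}$ has $\rho_h(X)=\sum_jp_jh(t_j)$. Let $\mathcal B$ be the convex set of questions formed by two such losses. Then $\sup_{\mu\in\mathcal B}\mu(h)=\|h\|$. Because $h(0)=0$, every finite linear combination of point evaluations is a positive multiple of an element of $\mathcal B$, and can therefore be asked.

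The agent has a nonzero distortion function $h_*\in\mathcal H$. We record the answer $y=1$ if the agent picks $Y$, and $y=-1$ otherwise. The answer is *correct* if $y\mu(h_*)\ge0$. We adopt the general decision-making model of LLW.

**Assumption 1.** Given the past and the current question, the answer is correct with probability at least $(1+\gamma)/2$, where $\gamma\in(0,1]$.

To ask a question *at level $\beta$* means to repeat it $\lceil2\gamma^{-2}\log(1/\beta)\rceil$ times and take the majority. By the Azuma–Hoeffding inequality, the result is incorrect with conditional probability at most $\beta$.

**Definition 1.** The *regret* of using $g$ for an agent with distortion function $h$ is
$$
R(g;h)=\sup\{\rho_h(X)-\rho_h(Y):\ 0\le X,Y\le1,\ \rho_g(X)\le\rho_g(Y)\}.
$$

Thus, if the optimization stage minimizes $\rho_g$ over any set of losses with values in $[0,1]$, the agent's excess risk is at most $R(g;h)$.

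**Lemma 1.** For $g\ne0$,
$$
R(g;h)=\sup\{\mu(h):\mu\in\mathcal B,\ \mu(g)\le0\}=\min_{c\ge0}\|h-cg\|.
$$

*Proof.* The first quantity is at least the second by definition. The second equals the third by Lagrange duality; Slater's condition holds because some $\mu\in\mathcal B$ has $\mu(g)<0$. Finally, let $(X,Y)$ be as in Definition 1 and $c\ge0$. Then
$$
\rho_h(X)-\rho_h(Y)\le\rho_{h-cg}(X)-\rho_{h-cg}(Y)\le\|h-cg\|,
$$
since both terms in the middle are averages of values of $h-cg$. ∎

The candidates $h_1,\dots,h_L$, with $L\ge2$, are nonzero, and none is a positive multiple of another. Rescaling affects neither choices nor ratios of regrets, so we take $\|h_i\|=\|h_*\|=1$. Put $R_i=R(h_i;h_*)$, let $\hat l$ minimize $R_i$, and write $r=R_{\hat l}$. By Lemma 1 there is $c_*\ge0$ with
$$
\|h_*-c_*h_{\hat l}\|=r. \tag{2}
$$
The class is correct, meaning $h_*=h_{\hat l}$, exactly when $r=0$.

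## 3. Bayesian IRL with a Correct Candidate Class

### 3.1. Setup

In this section $h_*=h_{\hat l}$. As in LLW, questions come from a pool on which no candidate is indifferent. The pool *separates* every pair of candidates: for each pair, it contains a question on which their optimal answers differ.

With probability $1-\epsilon$, the algorithm asks a question separating the two candidates of largest posterior probability. We call this the greedy question, and regard any tie-breaking as part of the past. With probability $\epsilon$, the algorithm separates a uniformly random pair. Our analysis allows any choice among the separating questions.

Let $D_i(m)$ be the number of the first $m$ answers that contradict $h_i$, minus the number that contradict $h_{\hat l}$. The LLW update gives
$$
\widehat Q^{(m)}_{\hat l}=\Big(1+\sum_{i\ne\hat l}e^{-\kappa D_i(m)}\Big)^{-1}. \tag{3}
$$

### 3.2. Convergence Rate Analysis

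The proof of (1) counts only the exploration rounds. The next theorem counts the greedy rounds as well.

**Theorem 1.** Let $\epsilon\in[0,1/2]$, $\kappa>0$, $\delta\in(0,1)$ and $m\ge1$. With probability at least $1-\delta$,
$$
1-\widehat Q^{(m)}_{\hat l}\le(L-1)\exp\Big(-\frac{\kappa\gamma m}{L-1}+5\kappa\sqrt{\frac m{L-1}\log\frac{4L}\delta}\Big).
$$
Conversely, for any linearly independent candidates there are a pool and an agent such that, under every rule for selecting questions from the pool,
$$
\liminf_{m\to\infty} \frac1m\log\big(1-\widehat Q^{(m)}_{\hat l}\big)\ge-\frac{\kappa\gamma}{L-1}\quad\text{almost surely.}
$$

*Proof.* Put $n=L-1$, $x=m/n$ and $a=\log(4L/\delta)$. The bound is trivial unless $\gamma>5\sqrt{a/x}$, so assume this inequality.

If a question does not separate $i$ from $\hat l$, then $D_i$ is unchanged. Otherwise $D_i$ moves by $\xi\in\{-1,1\}$, with conditional mean at least $\gamma$. For $0<\lambda\le\gamma$, Hoeffding's lemma gives, conditionally,
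$$
\mathbb Ee^{-\lambda\xi}\le e^{-\gamma\lambda+\lambda^2/2}\le1-(\gamma\lambda-\lambda^2),\qquad \mathbb Ee^{-\gamma\xi}\le e^{-\gamma^2/2}\le1-\gamma^2/3. \tag{4}
$$
Call a round *regular* if $\hat l$ is one of the top two candidates at its start.

*Irregular rounds.* In such a round both top candidates have $D_i\le0$, and the greedy question separates exactly one of them from $\hat l$. Charge the round to that candidate, and let $N_i(t)$ count the charges to $i$ up to time $t$.

The greedy question is asked with probability at least $1/2$. By (4), in a round charged to $i$ the conditional mean of $1+e^{-\gamma D_i}$ is at most $1-\gamma^2/12$ times its current value. In other rounds it does not increase. Hence $(1+e^{-\gamma D_i(t)})e^{\gamma^2N_i(t)/12}$ is a supermartingale starting at 2. Outside an event of probability $2ne^{-a}\le\delta/2$, we have $N_i(m)\le12a/\gamma^2$ for all $i$. The number $G_m$ of regular rounds then satisfies
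$$
G_m/n\ge x-12a/\gamma^2 .
$$

*Regular rounds.* Let $\lambda=\sqrt{a/x}<\gamma$ and $V_t=\sum_{i\ne\hat l}e^{-\lambda D_i(t)}$. Order the summands as $v_1\ge\dots\ge v_n$. In a regular round, the greedy question separates the candidate of $v_1$ from $\hat l$.

The candidate of $v_k$ forms $k$ pairs with $\hat l$ and the candidates of $v_1,\dots,v_{k-1}$. A question separating such a pair separates from $\hat l$ a candidate whose summand is at least $v_k$. The expected total of the separated summands is therefore at least
$$
(1-\epsilon)v_1+\frac{2\epsilon}{n(n+1)}\sum_{k=1}^nkv_k\ \ge\ \frac1n\sum_{k=1}^nv_k .
$$
By linearity, it suffices to check this inequality for a sequence of $k$ ones followed by zeros. There the difference of the two sides is $\frac{n-k}n\big(1-\epsilon-\frac{\epsilon k}{n+1}\big)\ge0$.

By (4), $V_t\exp((\gamma\lambda-\lambda^2)G_t/n)$ is thus a supermartingale starting at $n$. At time $m$ it is at most $e^a$ with probability at least $1-\delta/2$. On both good events, every $i\ne\hat l$ satisfies
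$$
D_i(m)\ge(\gamma-\lambda)\Big(x-\frac{12a}{\gamma^2}\Big)-\frac a\lambda\ge\gamma x-2\sqrt{ax}-\frac{12a}\gamma\ge\gamma x-5\sqrt{ax}.
$$
Substitution in (3) proves the bound.

*Converse.* By linear independence, for each $i\ne\hat l$ there is a question that is positive at $h_i$ and negative at all other candidates. Take these questions as the pool, and let answers be correct independently with probability $(1+\gamma)/2$. Each round moves exactly one $D_i$, so $m^{-1}\sum_iD_i(m)\to\gamma$ almost surely. Since $1-\widehat Q^{(m)}_{\hat l}\ge(1+e^{\kappa\min_{i\ne\hat l}D_i(m)})^{-1}$, the claim follows. ∎

In particular, exploration is not needed for convergence. For $L=19$ and $\epsilon=0.01$, as in the experiments of LLW, the exponent is 950 times the one in (1).

## 4. Noise-Robust Elicitation under Misspecification

### 4.1. Setup

From now on $h_*$ is arbitrary. A pool that merely separates the candidates is no longer adequate.

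**Example 1.** Let $h_1,h_2$ be linearly independent. Let the pool be a single question with $\mu(h_1)=-\eta<0$ and $\mu(h_2)=1$. An agent with $h_*$ proportional to $h_1+2\eta h_2$ answers as $h_2$ would, so the posterior converges to $h_2$. Yet $R_2/R_1\to\infty$ as $\eta\to0$.

We therefore let the algorithm design its questions.

**Definition 2.** An algorithm is *$(C,\delta)$-accurate* if, for every agent satisfying Assumption 1, it returns an index $j$ with $R_j\le Cr$ with probability at least $1-\delta$. Let $N(L,C,\delta)$ be the least $m$ such that every class of at most $L$ candidates admits a $(C,\delta)$-accurate algorithm that never asks more than $m$ questions.

### 4.2. Distinguishing Method

Mahalanabis and Štefankovič (2008) repeatedly compare the two most distant remaining hypotheses. If the best one is ever discarded, all those left are good. We keep this principle. Their comparison needs a symmetric distance and a known scale, and we have neither, so we use different tests.

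For $i\ne j$, put $\Delta_{ij}=R(h_j;h_i)\in(0,1]$. Given $\theta\in(0,1)$, Lemma 1 supplies $\mu_{ij}\in\mathcal B$ with
$$
\mu_{ij}(h_i)\ge\theta\Delta_{ij},\qquad\mu_{ij}(h_j)\le0 .
$$
By (2) and the triangle inequality, every $j\ne\hat l$ satisfies
$$
R_j\le r+c_*\Delta_{\hat lj}. \tag{5}
$$

Let $S$ be the set of remaining candidates, with $|S|\ge2$. For $i\in S$, let $\Delta_i=\max_{j\in S\setminus\{i\}}\Delta_{ij}$, and let $f(i)$ be a maximizer. A question $\nu$ is a *$b$-test of $i$* if $\nu(h_i)\ge\Delta_i$ and $|\nu(g)|\le b\|g\|$ for all $g\in\mathcal H$.

**Lemma 2.** If $\hat l\in S$ and some $b$-test $\nu$ of $\hat l$ has $\nu(h_*)\le0$, then $R_j\le(1+b)r$ for all $j\in S$.

*Proof.* By (2), $c_*\Delta_{\hat l}\le\nu(c_*h_{\hat l})\le\nu(h_*)+br\le br$. Now apply (5). ∎

**Lemma 3.** For every integer $s\ge3$, there are $i_1,\dots,i_s\in S$, not necessarily distinct, and questions $\nu_1,\dots,\nu_s$ with sum zero, such that $\nu_u$ is a $\big(2+\frac5{s-2}\big)$-test of $i_u$.

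*Proof.* Take $\theta=1-1/s$. The map $f:S\to S$ has a cycle. Let $i_s$ minimize $\Delta_i$ on that cycle. Go backwards around the cycle to define $i_{s-1},\dots,i_1$, so that $f(i_u)=i_{u+1}$.

Choose $\phi\in\mathcal B$ with $\phi(h_{i_s})\ge\theta$. Set $\mu_0=0$, $\mu_u=\mu_{i_ui_{u+1}}$ for $1\le u<s$, and $\mu_s=\Delta_{i_s}\phi$. Define
$$
\nu_u=\frac{\mu_u-\mu_{u-1}-\mu_s/s}{1-2/s},\qquad u=1,\dots,s.
$$
These sum to zero. We have $\mu_u(h_{i_u})\ge\theta\Delta_{i_u}$, $\mu_{u-1}(h_{i_u})\le0$ and $\mu_s(h_{i_u})\le\Delta_{i_s}\le\Delta_{i_u}$. Hence $\nu_u(h_{i_u})\ge\Delta_{i_u}$. The norm of $\nu_u$ is at most $(2+1/s)/(1-2/s)=2+5/(s-2)$. ∎

### 4.3. Estimation Method

Our method has two parts: a tournament, which is accurate but has cost linear in $L$, and a screening step, which is cheap but coarse. The tournament avoids a union bound over its rounds by giving each candidate a budget of tokens. Assadi and Wang (2020) use a related budget for noisy maximum finding.

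**Algorithm 1** (Tournament, with parameters $s\ge3$ and $\delta$). Give each candidate $B=\lceil s\log(1/\delta)\rceil$ tokens. Repeat the following steps until one candidate remains, and return it.

1. Take the tests of Lemma 3 and ask $\nu_1,\dots,\nu_{s-1}$ at level $1/(6s^2)$.
2. Let $u$ be the first position with answer $-1$. If there is none, let $u=s$.
3. For each $v=1,\dots,s$, give one token to $i_v$. Then take $s+1$ tokens from $i_u$, and discard $i_u$ if its balance is not positive.

**Proposition 1.** Algorithm 1 is $\big(3+\frac5{s-2},\delta\big)$-accurate and asks $O(s^3\gamma^{-2}L\log(2/\delta))$ questions.

*Proof.* The sum of all $L$ balances drops by one in each round, and no balance falls below $1-s$. So there are at most $L(B+s)$ rounds, which gives the question count.

Let $C=3+5/(s-2)$. Call a state *unsafe* if $\hat l\in S$ and some $j\in S$ has $R_j>Cr$. The algorithm fails only if all states are unsafe until $\hat l$ is discarded.

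In each round, all answers are correct with conditional probability at least $1-1/(6s)$. In that case $\nu_u(h_*)\le0$; for $u=s$ this holds because the tests sum to zero. In an unsafe state, Lemma 2 then forces $i_u\ne\hat l$.

So if $\hat l$ takes part in an unsafe round, it gains at least one token with probability at least $1-1/(6s)$. It never loses more than $s$ tokens in a round. Let $T$ be its balance. Since
$$
e^{-1/s}+\frac e{6s}\le1-\frac1{2s}+\frac e{6s}<1,
$$
the process $e^{-T/s}$, stopped at the first state that is not unsafe, is a supermartingale. It reaches 1 with probability at most $e^{-B/s}\le\delta$. ∎

The cost of Algorithm 1 grows as the factor approaches 3. The next bound does not, at the price of a logarithm. Its stack resembles the nearest-neighbor chains of hierarchical clustering (Murtagh 1983).

**Proposition 2.** For every $C>3$, there is a $(C,\delta)$-accurate algorithm asking at most $2L\lceil2\gamma^{-2}\log(2L/\delta)\rceil$ questions. If the candidates are continuous, this also holds for $C=3$.

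*Proof.* Take $\theta=2/(C-1)$. For continuous candidates $\theta=1$ is allowed, because $\{(\mu(h_i),\mu(h_j)):\mu\in\mathcal B\}$ is then compact.

Keep a stack of remaining candidates, each carrying functionals $\mathrm{in}_i$ and $\mathrm{out}_i$. Whenever the stack is empty, push any remaining $i$ with $\mathrm{in}_i=0$. While $|S|\ge2$, let $i$ be the top entry, put $j=f(i)$, set $\mathrm{out}_i=\mu_{ij}$, and ask $\mathrm{out}_i-\mathrm{in}_i$ at level $\delta/(2L)$.

- If the answer is $-1$, discard $i$.
- If the answer is $1$ and $j$ is on the stack, discard $j$.
- Otherwise push $j$ with $\mathrm{in}_j=\mu_{ij}$.

A candidate leaves the stack exactly when it is discarded. Hence there are fewer than $2L$ steps, and all answers are correct with probability at least $1-\delta$.

On that event, induction shows that $\mathrm{out}_p(h_*)\le\mathrm{in}_q(h_*)$ whenever $p$ lies below $q$. Indeed, a push occurs only if $\mathrm{in}_i(h_*)\le\mathrm{out}_i(h_*)=\mathrm{in}_j(h_*)$.

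In the first case, $(\mathrm{out}_i-\mathrm{in}_i)/\theta$ is a $(2/\theta)$-test of $i$ that is nonpositive at $h_*$. In the second case, $(\mathrm{out}_j-\mu_{ij})/\theta$ is a $(2/\theta)$-test of $j$, since $\Delta_j$ can only decrease as $S$ shrinks. It is nonpositive at $h_*$ because $\mathrm{out}_j(h_*)\le\mathrm{in}_i(h_*)\le\mu_{ij}(h_*)$. So either $\hat l$ is the last candidate, or Lemma 2 applies when it is discarded. ∎

We turn to screening. Let $S$ be a set of candidates whose span has dimension at most $k$. By compactness of the unit sphere, there is a finite set $F\subset[0,1]$ with $\max_F|g|\ge\|g\|/3$ on the span.

The theorem of Kiefer and Wolfowitz (1960) states that, for a space of functions on a finite set $F$ of dimension at most $k$, some probability measure $\alpha$ on $F$ satisfies $\max_F|g|\le\sqrt k\,|g|_\alpha$ on that space. Here $|\cdot|_\alpha$ is the norm of $L^2(\alpha)$. Consequently,
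$$
|g|_\alpha\le\|g\|\ \text{ on }\mathcal H,\qquad\|g\|\le3\sqrt k\,|g|_\alpha\ \text{ on the span of }S. \tag{6}
$$
Let $\sigma(i,j)=\min\{\|h_i-h_j\|,\|h_i+h_j\|\}$, which is a pseudometric.

**Algorithm 2** (Screening $S$ for $n$ rounds). Give every $i\in S$ weight 1.

1. In each of $n$ rounds:
   - Draw a *pivot* $J\in S$ with probability proportional to its weight.
   - Draw two independent copies $\xi,\xi'$ of the functional $g\mapsto\sum_{t\in F}\sqrt{\alpha(t)}\,G_t\,g(t)$, where the $G_t$ are independent standard normals. Put $\omega(g,h)=\xi(g)\xi'(h)-\xi'(g)\xi(h)$.
   - Ask $\omega(h_J,\cdot)$ at level $1/200$, obtaining $y$. Halve the weight of every $i$ with $y\,\omega(h_J,h_i)\le0$.
2. The *survivors* are the candidates halved at most $n/16$ times. If there are more than $|S|e^{-n/50}$ of them, declare that there are none.
3. List the $n$ pivots with multiplicity, and put $q=\lceil n/32\rceil$. While at least $q$ entries remain, take a smallest closed $\sigma$-ball that is centered at a remaining entry and contains $q$ remaining entries. Record its center and delete those $q$ entries.
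4. The *finalists* are the recorded centers $c$ and, for each of them, a member of $S$ nearest to $-h_c$ in $\|\cdot\|$.

The analysis adapts an idea of Gretta and Price (2023) for search on a line: either the target gains weight, or many queried points are good. It also uses the random hyperplane identity of Goemans and Williamson (1995). Step 3 is a list version of the majority-ball device of Nemirovski and Yudin (1983).

**Proposition 3.** Put $A=7202$. Algorithm 2 asks $O(n/\gamma^2)$ questions and returns at most 64 finalists. If $\hat l\in S$, then with probability at least $1-2e^{-n/100}$, either $\hat l$ is a survivor or some finalist $j$ has $R_j\le A\sqrt k\,r$.

*Proof.* The first two claims are immediate, as there are at most 32 centers. For the third, note that unit vectors $g,h$ and any $c\ge0$ satisfy $|1-c|\le\|h-cg\|$, and hence $\|h-g\|\le2\|h-cg\|$. Therefore
$$
\|h_*-h_{\hat l}\|\le2r,\qquad\min_{c\in\mathbb R}\|h_i-ch_j\|\ge\sigma(i,j)/2. \tag{7}
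$$

*The total weight falls.* Fix the past and $\omega$. Let $p_\pm(J)$ be the fraction of the weight on $\{i:\pm\omega(h_J,h_i)\ge0\}$. Whatever the answer, a fraction at least $p_+(J)p_-(J)$ of the weight is halved.

Let $I,J,I'$ be independent draws from the weights. By antisymmetry of $\omega$,
$$
\mathbb E[p_+(J)p_-(J)]=\mathbb P\big(\omega(h_I,h_J)\ge0,\ \omega(h_J,h_{I'})\ge0\big)\ge1/6,
$$
because at least one of the six orderings of any triple satisfies both inequalities. So the expected total weight shrinks by a factor of at most $11/12$ per round.

The expected number of candidates halved at most $n/16$ times is thus at most $|S|(2^{1/16}\cdot11/12)^n\le|S|e^{-n/25}$. The cap in Step 2 is exceeded with probability at most $e^{-n/50}$.

*Far pivots rarely harm $\hat l$.* Put $\varrho=1200\sqrt k\,r$. Call $J$ *near* if $\sigma(J,\hat l)\le\varrho$, and *far* otherwise. Fix a far $J$. Let $a$ and $b$ be the components of $h_{\hat l}$ and $h_*$ orthogonal to $h_J$ in $L^2(\alpha)$. By (6) and (7),
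$$
|a|_\alpha>200r,\qquad|a-b|_\alpha\le2r .
$$
So $a$ and $b$ are nonzero, and their angle is at most $\arcsin(1/100)\le\pi/200$.

Given $\xi(h_J)$ and $\xi'(h_J)$, the functional $\omega(h_J,\cdot)$ vanishes at $h_J$ and is an isotropic Gaussian on its orthogonal complement, almost surely nondegenerate. The probability that $\omega(h_J,h_{\hat l})\,\omega(h_J,h_*)\le0$ is the angle divided by $\pi$, so it is at most $1/200$.

Call a round an *accident* if its pivot is far and $\hat l$ is halved. An accident requires the event just described or an incorrect answer, so it has conditional probability at most $1/100$. By the exponential Markov inequality, the probability of at least $n/32$ accidents is at most
$$
\exp\big(n(e-1)/100-n/32\big)\le e^{-n/100}.
$$

*Many near pivots give a good finalist.* Exclude the two events above and suppose that $\hat l$ is not a survivor. It was halved more than $n/16$ times, so at least $q$ pivots are near. Hence Step 3 deletes a near pivot.

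When this first happens, all near pivots are still present, so the chosen ball has radius at most $2\varrho$. Its center $c$ satisfies $\sigma(c,\hat l)\le3\varrho$. Either $h_c$ or the member of $S$ nearest to $-h_c$ is then within $6\varrho$ of $h_{\hat l}$. By (7) and Lemma 1, that finalist has regret at most $6\varrho+2r\le A\sqrt k\,r$. ∎

### 4.4. Convergence Rate Analysis

We screen groups of order $C^2$ candidates, a block size familiar from estimating the maximum norm of a data stream (Saks and Sun 2002). Finalists are set aside and never screened again, so approximation losses do not compound across stages.

**Theorem 2.** There is an absolute constant $K$ such that the following hold for every candidate class, every $C>3$ and every $\delta\in(0,1)$.

(i) With $K_C=K\max\{1,(C-3)^{-3}\}$,
$$
N(L,C,\delta)\le\frac{K_C}{\gamma^2}\Big(\frac L{C^2}\log\frac2\delta+\log\frac L\delta\Big).
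$$

(ii) If the candidates span a space of dimension at most $d$ and $C\ge4A\sqrt d$, then $K\gamma^{-2}\log(L/\delta)$ questions suffice for $(C,\delta)$-accuracy.

(iii) There is $M<\infty$, depending only on the class and on $C$, such that for every $m$ some algorithm asking at most $m$ questions returns $j$ with
$$
\mathbb P(R_j>Cr)\le M\exp(-\gamma^2m/K)\qquad\text{for every agent.}
$$

*Proof.* (i) If $C<4A$, apply Proposition 1 with $s=2+\lceil5/(C-3)\rceil$, and note that $L\le(4A)^2L/C^2$.

Otherwise put
$$
k=\lfloor(C/(4A))^2\rfloor,\qquad\tau=\lceil\log(8/\delta)\rceil,\qquad n_t=100\cdot2^t\tau,\qquad S_0=\{1,\dots,L\}.
$$
At stage $t=0,1,\dots$, split $S_t$ into $\lceil|S_t|/k\rceil$ groups of size at most $k$. Screen each group for $n_t$ rounds, and let $S_{t+1}$ be the set of all survivors. When no survivor is left, run Algorithm 1 with $s=7$ and failure probability $\delta/2$ on the finalists of all stages.

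By the cap in Step 2, $|S_t|\le Le^{-2^t\tau}$ for $t\ge1$. So a stage $t\ge1$ takes place only if $2^t\tau\le\log L$. Summing over the stages that take place, the number of screening rounds is at most
$$
\sum_t\Big(\frac{|S_t|}k+1\Big)n_t\le\frac{200L\tau}k+200\max\{\tau,\log L\}. \tag{8}
$$
Each screening has at least $\tau$ rounds and yields at most 64 finalists. By Proposition 1, the tournament therefore costs $O(\gamma^{-2})$ times the bound (8), as does the screening. This proves the question count.

Apply Proposition 3 at each stage to the group containing $\hat l$, as long as there is one. The failure probabilities sum to at most $\sum_t2e^{-2^t\tau}\le4e^{-\tau}\le\delta/2$. At some stage $\hat l$ does not survive. Hence, outside the failure events, some finalist has regret at most $A\sqrt k\,r$. With probability at least $1-\delta/2$, the tournament then returns a candidate with regret at most $4A\sqrt k\,r\le Cr$.

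(ii) Use the same procedure with a single group at every stage and $k=d$. The first term on the right of (8) disappears.

(iii) Fix $\theta,\eta\in(0,1)$, and let $\Delta_{\min}=\min_{i\ne j}\Delta_{ij}>0$. Let $F$ be a finite set containing $0$, $1$ and all points used by the $\mu_{ij}$. Let $P$ be the operator of piecewise linear interpolation on $F$. Then $\|Pg\|\le\|g\|$ and $\mu_{ij}(Pg)=\mu_{ij}(g)$.

The space $P\mathcal H$ has dimension $d=|F|-1$. Let $\mathcal N$ be a finite $\eta/(4A\sqrt d)$-net of its unit sphere, and put $M=|\mathcal N|$. We may assume that $\delta:=Me^{-\gamma^2m/K}<1$.

Run the algorithm of (ii) on the class $\mathcal N$ with factor $4A\sqrt d$, replacing each question $\nu$ by $\nu\circ P$. The answers are those of an agent with distortion function $Ph_*$. So with probability at least $1-\delta$, at most $m$ questions produce $g\in\mathcal N$ with
$$
\|Ph_*-cg\|\le\eta\quad\text{for some }c\ge0 .
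$$
If $Ph_*=0$, this holds trivially with $c=0$.

Return an index $j$ minimizing $\max_{i\ne j}\mu_{ij}(g)$. By (2), $\mu_{i\hat l}(h_*)\le r$ for all $i\ne\hat l$. If $j\ne\hat l$, then
$$
\theta c_*\Delta_{\hat lj}-r\le\mu_{\hat lj}(h_*)\le c\max_{i\ne j}\mu_{ij}(g)+\eta\le c\max_{i\ne\hat l}\mu_{i\hat l}(g)+\eta\le r+2\eta .
$$
Also $1\le c_*+r\le c_*\Delta_{\hat lj}/\Delta_{\min}+r$. Combining the two inequalities gives
$$
(\theta-2\eta/\Delta_{\min})\,c_*\Delta_{\hat lj}\le2(1+\eta)r .
$$
For $\theta$ close to 1 and $\eta$ small, depending only on the class and $C$, inequality (5) yields $R_j\le Cr$. ∎

**Remark 1.** When $r=0$, the event $R_j\le Cr$ means $j=\hat l$. Part (iii) thus extends exponential convergence from correct classes to all agents, with an exponent free of $L$. Unlike Theorem 1, Theorem 2 uses a known lower bound on $\gamma$, and it requires Assumption 1 for the questions that the algorithm designs. We have not optimized the absolute constants.

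## 5. Lower Bounds

### 5.1. Construction

We first embed the maximum norm into coherent distortion risk measures.

**Lemma 4.** For all $n\ge1$ and $H>0$, there are $\eta>0$ and an affine map $z\mapsto g_z$ from $[-H,H]^n$ to increasing concave distortion functions with $g_z(1)=1$, such that $R(g_y;g_z)=2\eta\|z-y\|_\infty$.

*Proof.* Take smooth functions $\varphi_1,\dots,\varphi_n$ with disjoint compact supports in $(0,1)$ and $|\varphi_j|\le1$. Let $\varphi_j$ take the values $-1,1,-1$ at points $t_j^-<t_j<t_j^+$. Put
$$
g_z(t)=2t-t^2+\eta\sum_jz_j\varphi_j(t).
$$
For small $\eta$, all these functions are concave with $g_z'(1)=0$, and hence increasing.

Taking $c=1$ in Lemma 1 gives the upper bound on $R$. For any $c$, the function $u=g_z-cg_y$ satisfies
$$
u(t_j)-u(t_j^\pm)=2\eta(z_j-y_j)+(1-c)\big(g_y(t_j)-g_y(t_j^\pm)\big).
$$
The last term is nonnegative for one choice of sign and nonpositive for the other. So $\|u\|\ge2\eta|z_j-y_j|$ for every $j$. ∎

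For any bounded losses $X,Y$, the difference $\rho_{g_z}(X)-\rho_{g_z}(Y)$ is affine in $z$. We must therefore bound the power of adaptive affine sign tests.

The order $n/b^2$ in the next lemma is that of the gap problem for the maximum norm in communication complexity (Saks and Sun 2002, Bar-Yossef et al. 2004). Simulating a real threshold test by communication costs extra factors, so we argue directly. Write $e_1,\dots,e_n$ for the standard basis.

**Lemma 5.** Let $Z\in\mathbb R^n$ have independent coordinates with density $\psi(u)=\cos^2(\pi u/2)\mathbf 1_{\{|u|<1\}}$. Let $V$ be independent of $Z$ and uniform on $\{\pm be_i:1\le i\le n\}$, where $b>0$. Let $T(z)$ be the transcript of a deterministic algorithm making at most $m$ adaptive tests of the form $\langle a,z\rangle+a_0\ge0$. Then
$$
d_{\mathrm{TV}}\big(T(Z),T(Z+V)\big)\le\pi b\sqrt{m/(2n)} .
$$

*Proof.* For $|u|<1$ and $v\in\mathbb R$,
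$$
\sqrt{\psi(u+v)\psi(u-v)}\ge\psi(u)-\pi^2v^2/4 .
$$
Indeed, if $|u|+|v|<1$, the left side equals $\psi(u)-\sin^2(\pi v/2)$. Otherwise $\psi(u)=\sin^2(\pi(1-|u|)/2)\le\pi^2v^2/4$.

Let $p$ be the density of $Z$. The arithmetic–geometric mean inequality and $\prod_j(1-x_j)_+\ge1-\sum_jx_j$, valid for $x_j\ge0$, give
$$
\frac{p(z+v)+p(z-v)}2\ge p(z)\Big(1-\frac{\pi^2}4\sum_j\frac{v_j^2}{\psi(z_j)}\Big),\qquad z\in(-1,1)^n,\ v\in\mathbb R^n. \tag{9}
$$

Let $\Gamma\subset\mathbb R^n$ be the set of inputs producing a given transcript, and suppose $\mathbb P(Z\in\Gamma)>0$. Let $W$ be the common kernel of the linear parts of the tests on that transcript. Then $\Gamma+W=\Gamma$, and $W$ has codimension at most $m$.

Put $w_j=\mathbb E[1/\psi(Z_j)\mid Z\in\Gamma]$. This is finite because $\mathbb E[1/\psi(Z_j)]=2$. Equip $\mathbb R^n$ with the Euclidean norm $|v|_w^2=\sum_jw_jv_j^2$, and let $\Pi$ be the corresponding orthogonal projection onto $W^\perp$. The vectors $e_i/\sqrt{w_i}$ are orthonormal, so the numbers $\ell_i=|\Pi e_i|_w^2/w_i$ sum to $\operatorname{rank}\Pi\le m$.

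The vector $v=b\Pi e_i$ differs from $be_i$ by an element of $W$. Integrating (9) over $\Gamma$ with this $v$, and using $(1-x^2)_+\ge1-x$ for $x\ge0$, we obtain
$$
\frac{\mathbb P(Z+be_i\in\Gamma)+\mathbb P(Z-be_i\in\Gamma)}2\ge\mathbb P(Z\in\Gamma)\Big(1-\frac{\pi b}2\sqrt{w_i\ell_i}\Big).
$$
Averaging over $i$ and applying the Cauchy–Schwarz inequality gives
$$
\mathbb P(Z\in\Gamma)-\mathbb P(Z+V\in\Gamma)\le\mathbb P(Z\in\Gamma)\,\frac{\pi b}{2n}\Big(m\sum_iw_i\Big)^{1/2}.
$$
Sum the positive parts over $\Gamma$. Since $\sum_\Gamma\mathbb P(Z\in\Gamma)\sum_iw_i=2n$, Jensen's inequality completes the proof. ∎

### 5.2. Optimality of the Rates

**Theorem 3.** The following bounds hold even if the candidates and the agent are restricted to coherent distortion risk measures, and questions may use arbitrary bounded losses.

(i) For $L\ge3$, $C\ge3$ and $\delta\le1/8$,
$$
N(L,C,\delta)\ge\max\Big\{\frac L{150\,\gamma C^2},\ \frac{\log L}{2\gamma^2},\ \frac{1-\gamma}{2\gamma^2}\log\frac1{4\delta}\Big\}.
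$$

(ii) For $L\ge2$, $1\le C<3$ and $\delta<1/2$, we have $N(L,C,\delta)=\infty$, even for $\gamma=1$.

*Proof.* (i) Suppose that $m$ questions suffice. Put $n=\lfloor(L-1)/2\rfloor\ge L/4$ and $b=2C$, and apply Lemma 4 with $H=b+1$. Take the candidates $g_y$ with $y\in\{0,\pm be_1,\dots,\pm be_n\}$, and consider the agent $g_{y+Z}$.

In the maximum norm, $y+Z$ is within distance 1 of $y$. It is at distance at least $b-1>C$ from every other candidate point. An accurate algorithm must therefore recover $y$. Its outputs for the agents $g_Z$ and $g_{Z+V}$ are at total variation distance at least $1-2\delta\ge3/4$.

In each round, let the agent answer optimally with probability $\gamma$, with ties resolved as $+1$, and toss a fair coin otherwise. This satisfies Assumption 1. Condition on all these coins and on the randomness of the algorithm. The output is then determined by at most $m'$ adaptive affine tests, where $m'$ is the number of rounds of the first kind and $\mathbb Em'=\gamma m$. Lemma 5 and Jensen's inequality give
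$$
\frac34\le2\pi C\sqrt{\frac{\gamma m}{2n}},\qquad\text{so}\qquad m\ge\frac{9L}{128\pi^2\gamma C^2}\ge\frac L{150\gamma C^2}.
$$

The other two bounds are standard. Let the agent be a uniformly chosen member of a class of $L$ distinct coherent candidates, with answers correct independently with probability $(1+\gamma)/2$. Accuracy now means exact identification.

Each answer carries at most $\gamma^2$ nats of information. Fano's inequality gives $m\gamma^2\ge\frac78\log L-0.377\ge\frac12\log L$.

For $\gamma<1$, the transcripts under two candidates have relative entropy at most $m\gamma\log\frac{1+\gamma}{1-\gamma}\le2m\gamma^2/(1-\gamma)$. The Bretagnolle–Huber inequality gives
$$
2\delta\ge\tfrac12\exp\big(-2m\gamma^2/(1-\gamma)\big), \tag{10}
$$
which is the third bound.

(ii) Fix $m$, and choose $\zeta\in(0,1)$ with $3-\zeta>C(1+\zeta)$. Apply Lemma 4 with $H=3$, and take the candidates $g_{\mathbf 1}$ and $g_{-\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$.

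Let $U$, $I$ and $s$ be independent and uniform on $[-\zeta,\zeta]^n$, $\{1,\dots,n\}$ and $\{-1,1\}$. The agent is $g_z$ with $z=U+2se_I$. It always answers optimally, with ties resolved as $+1$. Since $\|z-s\mathbf 1\|_\infty\le1+\zeta$ and $\|z+s\mathbf 1\|_\infty\ge3-\zeta$, an accurate algorithm must recover $s$.

Fix the randomness of the algorithm. Its decision tree contains fewer than $2^m$ affine tests. A test can have different outcomes at $U$ and $z$ only if $a\ne0$ and $|\langle a,U\rangle+a_0|\le2|a_I|$.

Ball (1986) proved that every hyperplane section of the unit cube has volume at most $\sqrt2$. So $\langle a,U\rangle$ has density at most $1/(\sqrt2\,\zeta\|a\|_2)$. Since $\mathbb E|a_I|\le\|a\|_2/\sqrt n$, each test changes its outcome with probability at most $3/(\zeta\sqrt n)$.

If no test changes, the output is the one produced at $U$, which is independent of $s$. The success probability is therefore at most $\frac12+3\cdot2^m/(\zeta\sqrt n)$. This is below $1-\delta$ for large $n$. ∎

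**Corollary 1.** Fix $\gamma\in(0,1]$, $\delta\in(0,1/8]$ and $C_0>3$. Uniformly over $L\ge3$ and $C\ge C_0$,
$$
N(L,C,\delta)=\Theta\big(L/C^2+\log L\big).
$$

*Proof.* Combine Theorem 2(i) with Theorem 3(i). ∎

By (10), the exponent in Theorem 2(iii) also has the optimal order $\gamma^2$ whenever $\gamma$ is bounded away from 1.

## 6. Conclusion

For $\epsilon\le1/2$, the worst-case posterior exponent of the LLW algorithm is $\kappa\gamma/(L-1)$. With designed questions, exponential convergence persists when the candidate class is wrong, and the number of questions needed is determined up to constants in $L$ and $C$. In the worst case, a constant-factor regret guarantee needs order $L$ questions. Order $\log L$ questions, which suffice for a correct class, guarantee only a factor of order $\sqrt{L/\log L}$.

Three gaps remain. In the term $L/C^2$, the upper bound carries $\gamma^{-2}\log(2/\delta)$ and the lower bound only $\gamma^{-1}$. At $C=3$, the bounds for continuous candidates differ by a factor $\log L$. Finally, Theorem 2 does not cover agents whose accuracy tends to $1/2$ near indifference.
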